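\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Regret Bound\\ for Periodic MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the PUCRL2 algorithm of Aniket and Chattopadhyay for a Markov decision process (MDP) with $S$ states, $A$ actions and known period $N$. We give a short, self-contained proof of their regret bound $34D_{aug}SN\sqrt{AT\log(T/\delta)}$. A rescaling of the last value iterate reduces the analysis of the planner to one inequality in the true MDP. A single sum then pays for estimation errors, planning errors and policy changes. The proof needs no optimistic gain, no solution of an optimality equation and no logarithmic bound on the number of episodes. It quotes only the Hoeffding--Azuma inequality and optional stopping, and it yields a somewhat sharper bound.
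\end{abstract}

\section{Introduction}
In online reinforcement learning, an agent controls an unknown Markov decision process (MDP) and is judged by its regret, the shortfall of its total reward against the best long-run rate. In a periodic MDP the rewards and transitions repeat every $N$ steps. Recording the position in the cycle as part of the state makes such a model stationary. Aniket and Chattopadhyay \cite{aniket2022} use this to design the PUCRL2 algorithm, and their main theorem bounds its regret by $34D_{aug}SN\sqrt{AT\log(T/\delta)}$ with probability at least $1-\delta$. Here $D_{aug}$ is the diameter of the augmented model.

Their proof adapts the analysis of UCRL2 by Jaksch, Ortner and Auer \cite{jaksch2010}, and refers to that paper for most of its steps. The same proof appears in \cite{aniket2023}, which adds a Bernstein-type algorithm whose leading regret term scales as $\sqrt N$. The authors of \cite{fruit2020} analyse a Bernstein version of UCRL2 with an aperiodicity transformation. The authors of \cite{dai2019} replace the diameter in the proof of \cite{jaksch2010} by a reward-dependent quantity. The simplest analysis of this kind known to us is that of Lattimore and Szepesv\'ari \cite[Chapter 38]{lattimore2020}, which assumes known rewards and exact planning and leaves the constant unspecified. All these arguments pass through the average reward of an optimistic MDP, and all bound the number of episodes separately.

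We keep the outline of \cite{jaksch2010}, namely confidence regions, optimism and telescoping. Our contributions are as follows:
\begin{itemize}
\item We rescale the last value iterate by the ratio of the true optimal gain to the largest Bellman residual. This gives a bounded potential for the true MDP directly from the stopping test of the planner.
\item We observe that the sum which controls the estimation error also counts the episodes. Policy changes then need no analysis of their own.
\item We obtain the theorem of \cite{aniket2022} for the same algorithm, with the same constant, and for all horizons at once. In fact $34D_{aug}$ improves to $17(1+\rho^*D)$, where $\rho^*$ is the optimal gain and $1+D\le 2D_{aug}$.
\end{itemize}

\section{Problem Formulation}
A periodic MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$ and a period $N\ge2$. Its augmented MDP (AMDP) $M$ has state set $\X=\mathcal S\times\{1,\dots,N\}$. We write $x=(s,n)$ for an augmented state, call $n$ its period index, and write $z=(x,a)$ for a state-action pair.

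At time $t=1,2,\dots$ the agent is in state $x_t$, whose index is congruent to $t$ modulo $N$, and it chooses $a_t$. It observes a reward $R_t\in[0,1]$ and the next state $x_{t+1}$. Given the past, their law depends only on $z_t=(x_t,a_t)$. The reward has mean $r(z_t)$. The next state has law $p_{z_t}$, which is supported on the $S$ states with the next period index.

Let $\rho^*\in[0,1]$ be the optimal gain of $M$, that is, the largest long-run expected average reward. The regret is
\[
\Delta_T=\sum_{t=1}^T(\rho^*-R_t).
\]
For $h:\X\to\mathbb R$ and a distribution $q$ on $\X$, put $qh=\sum_yq(y)h(y)$ and $\spn(h)=\max h-\min h$. Logarithms are natural.

\section{The algorithm}
This section recalls the algorithm of \cite{aniket2022} and states the regret bound.

\subsection{PUCRL2 algorithm}
Let $c_t(z)$ be the number of visits to $z$ before time $t$, and let $c_t^+(z)=\max\{1,c_t(z)\}$. Let $\hat r_t(z)$ and $\hat p_{t,z}$ be the empirical mean reward and next-state distribution over these visits, both zero if there are none.\footnote{The pseudocode in \cite{aniket2022} also floors each transition count at one. We treat this as a misprint, since it can make a confidence region empty and since the proof there uses empirical frequencies.} Put
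\[
\ell_t=\log\frac{2SAt}{\delta},\qquad L_t=\Gamma\log\frac{2At}{\delta}.
\]
PUCRL2 takes $\Gamma=SN$, but we shall only use $\Gamma\ge S$. The confidence regions are
\begin{align}
\mathcal R_t(z)&=\Bigl\{\tilde r:\ |\tilde r-\hat r_t(z)|\le\sqrt{\tfrac{7\ell_t}{2c_t^+(z)}}\Bigr\},\label{eq:R}\\
\mathcal P_t(z)&=\Bigl\{q:\ \|q-\hat p_{t,z}\|_1\le\sqrt{\tfrac{14L_t}{c_t^+(z)}}\Bigr\},\label{eq:P}
\end{align}
where $q$ ranges over distributions on the states with the next period index. The proofs are unchanged if $q$ ranges over all distributions on $\X$, or if $\tilde r$ is restricted to $[0,1]$. We write $M\in\mathcal M(t)$ when $r(z)\in\mathcal R_t(z)$ and $p_z\in\mathcal P_t(z)$ for every $z$.

\begin{algorithm}[H]
\caption{PUCRL2 \cite{aniket2022}}
\begin{algorithmic}
\FOR{episodes $k=1,2,\dots$}
\STATE Let $t_k$ be the current time $t$, and set $v_k\equiv0$.
\STATE Compute a policy $\pi_k$ by Modified-EVI at time $t_k$.
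\WHILE{$v_k(z)<c^+_{t_k}(z)$ for $z=(x_t,\pi_k(x_t))$}
\STATE Play $\pi_k(x_t)$, then increase $v_k(z)$ and $t$ by one.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use only one property of this rule: $v_k(z)\le c_{t_k}^+(z)$ for all $z$, with equality for some $z$ when the episode ends. This also holds if the loop tests all pairs rather than the current one.

\subsection{Modified-EVI}
Fix an episode $k$. Let $\bar r(z)=\max\mathcal R_{t_k}(z)\ge0$ and
\[
Bh(x)=\max_{a}\Bigl\{\bar r(x,a)+\max_{q\in\mathcal P_{t_k}(x,a)}qh\Bigr\}.
\]
For a parameter $\tau\in(0,1)$, the modified extended value iteration (Modified-EVI) starts from $u_0=0$ and computes
\begin{equation}\label{eq:evi}
u_{i+1}=B(\tau u_i)+(1-\tau)u_i
\end{equation}
until $\spn(u_{i+1}-u_i)\le1/\sqrt{t_k}$. It returns the maximizing actions as $\pi_k$, with ties broken by a fixed rule. In \cite{aniket2022} a constant is also subtracted from each iterate, which affects neither the test nor the policy.

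Put $h=\tau u_i$ at the last iteration. Then $u_{i+1}-u_i=Bh-h$, so
\begin{equation}\label{eq:stop}
\spn(Bh-h)\le1/\sqrt{t_k},\quad\text{and $\pi_k$ attains $Bh$.}
\end{equation}
The regret analysis uses nothing else about the planner. For completeness, Appendix~\ref{app:halt} checks that the iteration always stops.

\subsection{Analysis}
Let $d(x,y)$ be the least expected number of steps needed to reach $y$ from $x$ in $M$, over all policies. Define
\[
D=\max_{x,y}d(x,y),\qquad D_{aug}=\max_{s,y}d((s,1),y).
\]
The diameter in \cite{aniket2022} can be read as either quantity. We take the smaller one, which gives the stronger theorem, and assume that it is finite. Then
\begin{equation}\label{eq:diam}
1+D\le2D_{aug}.
\end{equation}
Indeed, if $S=1$, both diameters equal $N-1\ge1$. If $S\ge2$, moving between two states of index $1$ takes at least $N$ steps, so $N\le D_{aug}$. Waiting for index $1$ gives $D\le N-1+D_{aug}$.

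\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\Gamma\ge S$. From any initial state, with probability at least $1-\delta$, for all $T\ge2$,
\begin{equation}\label{eq:main}
\Delta_T\le17(1+\rho^*D)\sqrt{\Gamma SNAT\log\frac T\delta}.
\end{equation}
In particular, by \eqref{eq:diam}, PUCRL2 ($\Gamma=SN$) satisfies
\[
\Delta_T\le34D_{aug}SN\sqrt{AT\log\frac T\delta}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The choice $\Gamma=S$ exploits the known support of the transitions. It replaces $N$ by $\sqrt N$ in the last bound, a dependence obtained in \cite{aniket2023} through Bernstein regions. A remark in \cite{aniket2022} reports convergence trouble when this sparsity is used in an implementation. By Appendix~\ref{app:halt}, the iteration does stop in exact arithmetic.
\end{remark}

\section{Comparison with earlier proofs}
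\subsection{Steps that are removed}
\emph{Planning.} The proof in \cite{aniket2022} invokes the near-optimality theorem for extended value iteration \cite[Theorem 7]{jaksch2010} and a span bound for its iterates. It also needs the effect of the aperiodicity transformation on both gain and diameter. The proof in \cite{lattimore2020} instead needs a solution of the optimality equation in an extended MDP with compact action sets. Here Lemmas~\ref{lem:drift} and~\ref{lem:potential} replace all of these. They also allow optimistic rewards above $1$, which \eqref{eq:R} produces and which the usual span bound does not cover.

\emph{Episodes.} Both earlier proofs show that the number of episodes is logarithmic in $T$, and must then compare the resulting extra term with the main one. In \cite{aniket2022} these two steps are delegated to \cite[Appendices C.2 and C.4]{jaksch2010}. Here the first sentence in the proof of Lemma~\ref{lem:count} suffices.

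\emph{Randomness.} The proof in \cite{aniket2022} treats reward noise, transition noise and episodes with failing regions separately. Like \cite{lattimore2020}, we use one confidence event and one martingale. Our martingale carries the reward noise as well.

\subsection{Ideas that are retained}
The upper bound in Lemma~\ref{lem:count} is from \cite{jaksch2010}. The union over subsets in Lemma~\ref{lem:conf} is the argument of \cite{weissman2003}. Lemma~\ref{lem:drift} is classical: the gain bound goes back to \cite{odoni1969}, and the hitting-time argument appears in \cite{bartlett2009} and \cite[Chapter 38]{lattimore2020}. Appendix~\ref{app:halt} is a special case of Ishikawa's theorem \cite{ishikawa1976}; see \cite{akian2023} for its use in value iteration. All of these are proved below. We have not seen the rescaling in Lemma~\ref{lem:potential}, or the lower bound in Lemma~\ref{lem:count}, used in earlier analyses of UCRL2.

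\section{Conclusion}
The regret bound of PUCRL2 follows from the stopping test of its planner, one martingale and one deterministic sum. Any other planner that achieves \eqref{eq:stop} therefore has the same guarantee. We have not tried to improve the dependence on $S$, or the linear dependence on the diameter.

\appendices

\section{PROOF OF THEOREM 1}\label{app:main}
Appendix~\ref{sub:count} introduces the sum that controls the regret, and Appendix~\ref{sub:conf} checks the confidence regions. Appendix~\ref{sub:potential} constructs a potential for each episode, and Appendix~\ref{sub:sum} sums over time. We assume $\rho^*>0$, since otherwise $\Delta_T\le0$, and we put
\[
H=1+\rho^*D.
\]

Two standard facts are used. The Hoeffding--Azuma inequality \cite{hoeffding1963,azuma1967} states that if $Y_1,\dots,Y_j\in[0,b]$ are adapted to a filtration $(\F_t)$, then for $\lambda>0$,
\begin{equation}\label{eq:azuma}
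\mathbb P\Bigl\{\sum_{t=1}^j\bigl(\E[Y_t|\F_{t-1}]-Y_t\bigr)>b\sqrt{j\lambda/2}\Bigr\}\le e^{-\lambda}.
\end{equation}
The same holds for the negated sum. Optional stopping states that $\E Z_\sigma\le\E Z_0$ for a supermartingale $Z$ with bounded increments and a stopping time $\sigma$ of finite mean.

\subsection{Summing over episodes}\label{sub:count}
Fix $T$. Let $m$ be the number of episodes begun by time $T$, and let $v_k(z)$ count the visits to $z$ in episode $k$ up to time $T$. Put
\[
W=\sum_{k=1}^m\sum_z\frac{v_k(z)}{\sqrt{c_{t_k}^+(z)}}.
\]

\begin{lemma}\label{lem:count}
We have $m-1\le W\le(1+\sqrt2)\sqrt{SNAT}$.
\end{lemma}
\begin{proof}
Each episode $k<m$ has a pair with $v_k(z)=c_{t_k}^+(z)$, and this pair contributes at least $1$ to $W$.

For the upper bound, abbreviate $v=v_k(z)$ and $c=c_{t_k}(z)$. Since $v,c\le c^+$,
\[
\frac{v}{\sqrt{c^+}}\le(1+\sqrt2)\bigl(\sqrt{c+v}-\sqrt c\bigr),
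\]
as one sees by writing $v=(\sqrt{c+v}+\sqrt c)(\sqrt{c+v}-\sqrt c)$. The right side telescopes over $k$ to $(1+\sqrt2)\sqrt{c_{T+1}(z)}$. The $SNA$ counts $c_{T+1}(z)$ add up to $T$, so Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Checking the confidence regions}\label{sub:conf}
Since $\Gamma\ge S$ and $2^{S-1}\ge S$, we have
\begin{equation}\label{eq:logs}
L_t\ge S\log2,\qquad L_t\ge\ell_t\ge\log2.
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, we have $M\in\mathcal M(t)$ for all $t\ge1$.
\end{lemma}
\begin{proof}
For an unvisited pair both radii exceed $1$, so neither region fails. For the other pairs, regard the outcomes of successive visits to $z$ as an i.i.d.\ sequence drawn in advance. Fix $t$, $z$ and $j\ge1$, and form $\hat r$ and $\hat p$ from the first $j$ outcomes.

By \eqref{eq:azuma}, $|\hat r-r(z)|>\sqrt{7\ell_t/(2j)}$ has probability at most $2e^{-7\ell_t}$. Next, $\|\hat p-p_z\|_1=2\max_E(p_z(E)-\hat p(E))$, where $E$ runs over the $2^S$ sets of states with the next period index. So by \eqref{eq:azuma} again, $\|\hat p-p_z\|_1>\sqrt{14L_t/j}$ has probability at most $2^Se^{-7L_t}$. By \eqref{eq:logs}, each of the two bounds is at most $e^{-6\ell_t}$.

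Only pairs with period index below $t$ can be visited before time $t$, each fewer than $t$ times. This leaves at most $SAt^2$ choices of $(z,j)$. The total failure probability is thus at most
\[
\sum_{t\ge1}2SAt^2\Bigl(\frac{\delta}{2SAt}\Bigr)^6\le\frac{\delta}{32}\sum_{t\ge1}t^{-4}<\frac\delta2.\qedhere
\]
\end{proof}

\subsection{Episodes with $M\in\mathcal M(t_k)$}\label{sub:potential}
The first lemma holds in any finite MDP with nonnegative rewards, optimal gain $\rho^*$ and finite diameter $D$.

\begin{lemma}\label{lem:drift}
If $r(z)+p_zh-h(x)\le g$ for all $z=(x,a)$, then $\rho^*\le g$ and $\spn(h)\le gD$.
\end{lemma}
\begin{proof}
Under any policy, $h(x_{j+1})+\sum_{t\le j}(r(z_t)-g)$ is a supermartingale in $j$ with bounded increments. So, starting from $x$, any stopping time $\sigma$ of finite mean satisfies
\[
\E\sum_{t\le\sigma}r(z_t)+\E h(x_{\sigma+1})-h(x)\le g\,\E\sigma.
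\]
Taking $\sigma$ constant and letting it grow gives $g\ge\rho^*\ge0$. Taking $\sigma$ to be the number of steps to reach $y$, and dropping the rewards, gives $h(y)-h(x)\le g\,d(x,y)\le gD$.
\end{proof}

\begin{lemma}\label{lem:potential}
If $M\in\mathcal M(t_k)$, there is a function $w_k:\X\to[0,H-1]$, determined by $M$ and the history at time $t_k$, such that every pair $z=(x,\pi_k(x))$ satisfies
\begin{equation}\label{eq:potential}
\rho^*\le r(z)+p_zw_k-w_k(x)+\frac{H\sqrt{14L_{t_k}}+1}{\sqrt{c_{t_k}^+(z)}}.
\end{equation}
\end{lemma}
\begin{proof}
Take $h$ from \eqref{eq:stop} and let $g=\max(Bh-h)$. The true rewards and transitions are among those over which $B$ maximizes, so Lemma~\ref{lem:drift} gives $0<\rho^*\le g$ and $\spn(h)\le gD$. Hence
\[
w_k=\frac{\rho^*}{g}\,(h-\min h)
\]
takes values in $[0,\rho^*D]=[0,H-1]$.

By \eqref{eq:stop}, some $q\in\mathcal P_{t_k}(z)$ satisfies
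\[
g\le\bar r(z)+qh-h(x)+1/\sqrt{t_k}.
\]
Multiply by $\rho^*/g\le1$. Since $\bar r(z)\ge0$ and $t_k\ge c_{t_k}^+(z)$, we get
\[
\rho^*\le\bar r(z)+qw_k-w_k(x)+1\big/\sqrt{c_{t_k}^+(z)}.
\]
Let $\beta=\sqrt{14L_{t_k}/c_{t_k}^+(z)}$. By \eqref{eq:logs}, the interval \eqref{eq:R} has length at most $\beta$, so $\bar r(z)-r(z)\le\beta$. The ball \eqref{eq:P} has radius $\beta$, so
\[
qw_k-p_zw_k\le\tfrac12\|q-p_z\|_1\spn(w_k)\le(H-1)\beta.
\]
Substituting these two bounds gives \eqref{eq:potential}.
\end{proof}

\subsection{Completing the proof}\label{sub:sum}
Set $w_k=0$ whenever $M\notin\mathcal M(t_k)$. For $t$ in episode $k$, define
\[
Y_t=R_t+w_k(x_{t+1})\in[0,H].
\]
Let $\F_{t-1}$ be the history up to and including $x_t$. It determines $k$, $w_k$ and $z_t$, so $\E[Y_t|\F_{t-1}]=r(z_t)+p_{z_t}w_k$. Write $\xi_t=\E[Y_t|\F_{t-1}]-Y_t$ and $\Lambda=\log(T/\delta)$. By \eqref{eq:azuma} with $\lambda=4\Lambda$,
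\begin{equation}\label{eq:noise}
\sum_{t\le T}\xi_t\le H\sqrt{2T\Lambda}\quad\text{for all }T\ge2,
\end{equation}
except with probability at most $\sum_{T\ge2}(\delta/T)^4<\delta/2$.

Thus, with probability at least $1-\delta$, both \eqref{eq:noise} and the event of Lemma~\ref{lem:conf} hold. In that case, for $t\le T$ in episode $k$, inequality \eqref{eq:potential} gives
\[
\rho^*-R_t\le\xi_t+w_k(x_{t+1})-w_k(x_t)+\frac{H\sqrt{14L_T}+1}{\sqrt{c_{t_k}^+(z_t)}}.
\]
Sum over $t\le T$. The differences of $w_k$ telescope to at most $H-1$ in each episode, and there are at most $W+1$ episodes by Lemma~\ref{lem:count}. Therefore
\begin{equation}\label{eq:total}
\Delta_T\le H\Bigl[\sqrt{2T\Lambda}+1+\bigl(\sqrt{14L_T}+1\bigr)W\Bigr].
\end{equation}

Let $U=\sqrt{\Gamma SNAT\Lambda}$, so that $U\ge\sqrt{2AT\Lambda}$. If $T\le2A$, then $\Delta_T\le T\le\sqrt{2AT}\le2U$, because $\Lambda\ge\log2$. If $T>2A$, then $\Lambda\ge1$, $U\ge2$ and $L_T\le2\Gamma\Lambda$. So \eqref{eq:total} and Lemma~\ref{lem:count} give
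\[
\Delta_T\le HU\Bigl[1+\tfrac12+(\sqrt{28}+1)(1+\sqrt2)\Bigr]<17HU.
\]
In both cases \eqref{eq:main} holds. \hfill$\square$

\smallskip
Replacing $R_t$ by $r(z_t)$ in this subsection proves the same bound for the regret measured with mean rewards.

\section{TERMINATION OF MODIFIED-EVI}\label{app:halt}
We show that \eqref{eq:evi} stops after any history, so that the algorithm is well defined. Put $h_i=\tau u_i$ and $f_i=Bh_i-h_i$, so that $h_{i+1}=h_i+\tau f_i$. We must show that $\alpha_i=\spn(f_i)$ tends to $0$. We have
\begin{equation}\label{eq:residual}
f_{i+1}=(1-\tau)f_i+(Bh_{i+1}-Bh_i).
\end{equation}
The operator $B$ is monotone and commutes with adding constants, so the last bracket lies between $\tau\min f_i$ and $\tau\max f_i$. Hence $\max f_i$ and $\alpha_i$ are nonincreasing. Let $\alpha=\lim\alpha_i$.

Each $\mathcal P_{t_k}(z)$ contains a distribution that is positive on all states with the next period index. For a visited pair, perturb $\hat p_{t_k,z}$ slightly; for an unvisited pair, take the uniform one. With zero rewards, these distributions define an MDP of finite diameter $D'$. Since $\bar r\ge0$, Lemma~\ref{lem:drift} applies to this MDP with $h=h_i$ and $g=\max f_0$. So $\spn(h_i)\le C:=D'\max f_0$ for all $i$.

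Fix $i$ and $J\ge1$. Choose $x,y$ with $f_{i+J}(x)-f_{i+J}(y)=\alpha_{i+J}$, and put $\gamma_j=f_j(x)-f_j(y)$. For $j\ge i$, \eqref{eq:residual} gives $\alpha_i-\gamma_{j+1}\ge(1-\tau)(\alpha_i-\gamma_j)$. Hence
\[
\gamma_j\ge\alpha_i-(1-\tau)^{-J}(\alpha_i-\alpha_{i+J})\quad\text{for }i\le j<i+J.
\]
On the other hand, $\tau\sum_{j=i}^{i+J-1}\gamma_j\le\spn(h_{i+J}-h_i)\le2C$. Letting $i\to\infty$ gives $\tau J\alpha\le2C$. Since $J$ is arbitrary, $\alpha=0$. \hfill$\square$

\end{document}
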